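# Necessary Conditions for Mixed Constrained Control Problems with Non-Lipschitz Data under Mangasarian–Fromovitz and Zero Set Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive Unmaximized Hamiltonian Inclusion (UHI) type conditions and a Weierstrass condition for optimal control problems with mixed equality and inequality constraints. The data are measurable in time and continuous, but not necessarily Lipschitz, in state and control. First order information and a Mangasarian–Fromovitz type condition are required only along the optimal process, and no continuous implicit function need exist. We also assume a feasibility estimate, convex approximations of the endpoint data, and a condition on the zero sets of the equality constraints.

The zero set condition cannot be omitted. For control-affine dynamics and constraints uniformly differentiable along the optimal process, it is superfluous exactly when there is at most one equality constraint.

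## I. INTRODUCTION

In mathematical programming, the multiplier rule holds for functions that are continuous near a minimizer and differentiable at that one point (Halkin [1]). The maximum principle for standard control problems has a similar refinement, due to Łojasiewicz and Sussmann [2]. We ask how far this extends to the mixed constrained problem

$$
(P)\quad\begin{cases}
\text{Minimize } l(x(0),x(1)) \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t)) & \text{a.e.}\\
0=b(t,x(t),u(t)) & \text{a.e.}\\
0\ge g(t,x(t),u(t)) & \text{a.e.}\\
(x(0),x(1))\in C.
\end{cases}
$$

Here $t\in[0,1]$, $x\in\mathbb R^n$, $u\in\mathbb R^k$, and $b$, $g$ take values in $\mathbb R^{m_b}$, $\mathbb R^{m_g}$. Either kind of constraint may be absent.

Our starting point is de Pinho's Theorem 5.1 in [3]. It states UHI-type conditions for Lipschitz $f$ and uniformly $C^1$ constraints under a Mangasarian–Fromovitz type assumption; see also [4]. Clarke and de Pinho [5] treated nonsmooth constraints under a bounded slope condition and obtained a Weierstrass condition. Later work weakened the constraint qualification to calmness [6], constant rank [7] or asymptotic regularity [8]. Nonregular inequality constraints are studied in [9] and [10], following Dubovitskii and Milyutin. To our knowledge, this literature always takes the dynamics and the equality constraints to be Lipschitz or smooth on a tube around the optimal process.

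We remove that requirement. Theorem 5.1 allows $f$, $b$ and $g$ to be non-Lipschitz. It replaces the Clarke subdifferential by a convex first order lower approximation at the optimal process, which is just the gradient when the gradient exists.

The equality constraints are the main difficulty. The equation $b=0$ may have no continuous branch of solutions, and the direct analogue of Halkin's theorem is false (Example 5.6). We prove the necessary conditions in two situations:

- the zero sets of $b$ are lower semicontinuous in $x$; or
- $b$ is differentiable along the process, and $f$ maps the connected components of suitable slices of the zero sets to convex sets.

For constraints uniformly differentiable along the process, this gives a sharp classification by the number of equalities (Corollary 5.3).

Three points delimit the comparison with earlier work. First, the theorem in [3] needs a correction concerning almost active constraints (Example 4.1). Second, without Lipschitz continuity the transversality condition cannot use the limiting normal cone, so we use approximating cones. For the data of [3], Theorem 5.4 keeps the limiting normal cone and still sharpens the conclusion. Third, we retain a Mangasarian–Fromovitz type condition, so we do not cover the degenerate constraints of [6]–[10].

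Section II fixes notation. Sections III and IV introduce the derivatives and the hypotheses. The results are in Section V and their proofs in Section VI.

## II. PRELIMINARIES

We write $B$ for the closed Euclidean unit ball, $K^\circ$ for the polar of a cone $K$, and $\sigma_\Lambda$ for the support function of a set $\Lambda$. The limiting normal cone and subdifferential are $N_C$ and $\partial$, so that $\operatorname{co}\partial$ is the Clarke subdifferential. A map $\Phi$ is *calm* at $z_0$ if $\Phi(z_0+z)-\Phi(z_0)=O(|z|)$. A *Carathéodory* function is measurable in $t$ and continuous in its other variables. Joint measurability refers to the product of the Lebesgue and Borel $\sigma$-algebras.

A *process* is a pair $(x,u)$, with $x\in W^{1,1}$ and $u$ measurable, that satisfies the constraints of $(P)$. We put $z=(x,u)$, fix a process $\bar z=(\bar x,\bar u)$, and set $\bar e=(\bar x(0),\bar x(1))$. A bar over a function denotes evaluation at $(t,\bar z(t))$.

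**Definition 2.1:** The process $\bar z$ is a *minimizer of radius* $\rho>0$ if it minimizes the cost among processes with
$$z(t)\in T(t):=(\bar x(t)+\rho B)\times(\bar u(t)+\rho B)\quad\text{a.e.}$$
It is a *weak local minimizer* if this holds for some $\rho$.

The Hamiltonian and the cone of admissible constraint multipliers are
$$H=p\cdot f+q\cdot b+r\cdot g,\qquad Q(t)=\{(q,r): r\le0,\ r\cdot\bar g(t)=0\}.$$

Besides standard results on degree, fixed points, measurable selection and projection, we use the following theorem. A subset of $L^1$ is *decomposable* if, with $v$ and $v'$, it contains $\chi_Av+(1-\chi_A)v'$ for every measurable set $A$.

**Proposition 2.2 (Fryszkowski [11]):** Let $Z$ be a separable Banach space. A lower semicontinuous multifunction from a compact metric space to $L^1([0,1];Z)$ with nonempty, closed, decomposable values has a continuous selection.

## III. UHI-TYPE CONDITIONS AND LOWER DERIVATIVES

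The inclusion in [3] is $(-\dot p,0)\in\operatorname{co}\partial_{x,u}H$. Its right-hand side depends on derivatives at points near $\bar z(t)$. We use instead a one-point notion, modelled on Ioffe's prederivatives [12], [13].

**Definition 3.1:** Let $\Phi$ be calm at $z_0$. A *lower derivative* of $\Phi$ at $z_0$ is a multifunction $D$ with nonempty convex values and closed graph, bounded on bounded sets, such that $D(\sigma\pi)=\sigma D(\pi)$ for $\sigma\ge0$ and, for each $\pi$,
$$\pi\cdot\big(\Phi(z_0+z)-\Phi(z_0)\big)\ge\min_{d\in D(\pi)}d\cdot z-o(|z|).\tag{1}$$

If $\Phi$ is Fréchet differentiable at $z_0$, one can take $D(\pi)=\{\nabla\Phi(z_0)^T\pi\}$. Another example comes from the Michel–Penot subdifferential [14], defined by
$$\psi^\diamond(z;v)=\sup_y\limsup_{\tau\downarrow0}\frac{\psi(z+\tau y+\tau v)-\psi(z+\tau y)}{\tau},\qquad
\partial^\diamond\psi(z)=\{d: d\cdot v\le\psi^\diamond(z;v)\ \forall v\}.$$
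For Lipschitz $\psi$, the function $\psi^\diamond(z;\cdot)$ is the support function of $\partial^\diamond\psi(z)$, and $\partial^\diamond\psi\subset\operatorname{co}\partial\psi$. Adding a function differentiable at $z$ translates $\partial^\diamond\psi(z)$ by its gradient.

If each component of $\Phi$ is Lipschitz near $z_0$ or differentiable at $z_0$, then $D(\pi)=\partial^\diamond(\pi\cdot\Phi)(z_0)$ is a lower derivative. Indeed, its support function is Lipschitz in $\pi$, and the choice $y=-v$ gives (1).

Our first hypotheses concern the data and the endpoints.

**H1** With $F=(f,b,g)$, the function $F(t,\bar z(t)+z)$ is Carathéodory on $[0,1]\times\rho B\times\rho B$. For a.e. $t$, $F(t,\cdot)$ is calm at $\bar z(t)$ and has there a lower derivative $D(t,p,q,r)$. The graph of $D$ is jointly measurable.

**H2** There are a closed convex cone $K\subset\mathbb R^{2n}$, a continuous map $\varphi$ from a neighbourhood of $0$ in $K$ into $C$, and a nonempty compact convex set $\Lambda$, such that
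$$\varphi(e)=\bar e+e+o(|e|),\qquad l(\bar e+e)\le l(\bar e)+\sigma_\Lambda(e)+o(|e|).$$

Thus $K$ is a Boltyanskii approximating cone. If $C$ is closed and convex, or a $C^1$ manifold, one can take $K^\circ=N_C(\bar e)$. If $l$ is Lipschitz near $\bar e$ or differentiable there, one can take $\Lambda=\partial^\diamond l(\bar e)$.

The cone $K^\circ$ cannot be replaced by $N_C(\bar e)$ for general closed $C$. Using an example of Bressan [15], Sussmann [16] showed that even the Clarke normal cone can fail when the dynamics are merely differentiable along the trajectory.

## IV. MIXED CONSTRAINTS

For constraints differentiable along $\bar z$, consider the following condition, with parameter $\delta\ge0$.

**HMF$_\delta$** There are $\kappa>0$ and a measurable $h$ with $|h|\le1$ such that, for a.e. $t$,
$$\det\big(\nabla_u\bar b\,\nabla_u\bar b^T\big)\ge\kappa,\qquad\nabla_u\bar b\,h=0,\qquad \nabla_u\bar g_i\cdot h\le-\kappa\ \text{ whenever }\bar g_i(t)\ge-\delta.$$

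The hypothesis in [3] is the case $\delta=0$, with $|h|=1$. On its own it is insufficient.

**Example 4.1:** Minimize $-x(0)$ subject to $\dot x=0$ and $x-t\le0$, with free endpoints and a scalar control that does not appear in the data. The zero process is optimal. The constraint is inactive for $t>0$, so HMF$_0$ holds. The UHI-type conditions give $r=0$, $p$ constant, $p(1)=0$ and $p(0)=-\lambda$. Hence all multipliers vanish.

The relevance of almost active constraints is familiar from the Dubovitskii–Milyutin theory [9]. One remedy is to take $\delta>0$. Our main theorem instead keeps a condition on the active constraints alone and adds the feasibility hypothesis HF below. The condition on the active constraints is a one-point version of the calibrated constraint qualification of [5].

**HMF\*** There are a measurable $M\ge1$ and an integrable $L\ge1$ such that, for a.e. $t$,
$$|f(t,z)-\bar f(t)|\le L(t)\Big(|x-\bar x(t)|+\frac{|u-\bar u(t)|}{M(t)}\Big)\quad\text{on }T(t),\tag{2}$$
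$$|a|+|q|+|r|\le L(t)|p|+M(t)|c|\quad\text{if }(q,r)\in Q(t),\ (a,c)\in D(t,p,q,r).\tag{3}$$

Next put $Z(t,x)=\{u:|u-\bar u(t)|<\rho,\ b(t,x,u)=0\}$.

**HZ** Either (a) holds for a.e. $t$, or (b) holds for a.e. $t$.

- **(a)** $Z(t,\cdot)$ is lower semicontinuous on $\bar x(t)+\rho B$. Empty values are allowed.
- **(b)** $b(t,\cdot)$ is differentiable at $\bar z(t)$, and each component of $f$ and $g$ is differentiable at $\bar z(t)$ or Lipschitz near it. There is a measurable $k\times m_b$ matrix $E(t)$ with $\nabla_u\bar b(t)E(t)=I$ and the following property. For all $x\in\bar x(t)+\rho B$ and $u'\in\mathbb R^k$, every compact connected component $S$ of the slice $Z(t,x)\cap(u'+\operatorname{range}E(t))$ has convex image $f(t,x,S)$.

Alternative (a) holds if $m_b=0$, and we always use it in that case. It also holds if $b$ is $C^1$ with $\nabla_ub$ surjective on the tube, as in [3].

The convexity requirement in (b) holds for every $f$ if the slices are totally disconnected, for instance countable. It also allows slices that contain continua.

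**Definition 4.2:** A *cell at* $(t,x)$ is a compact subset of $\{u:|u-\bar u(t)|<\rho,\ g(t,x,u)<0\}$ of the following form.

- Under HZ(a), it is a closed ball whose interior meets $Z(t,x)$.
- Under HZ(b), it is a set $u'+E(t)\overline\Omega$, where $\Omega\subset\mathbb R^{m_b}$ is bounded and open, and $w\mapsto b(t,x,u'+E(t)w)$ has no zero on $\partial\Omega$ and has nonzero degree on $\Omega$.

Every cell contains a control that satisfies the mixed constraints.

**HF** There is $s_0\in(0,\rho]$ such that, for a.e. $t$, whenever $0<s\le s_0$ and $|x-\bar x(t)|\le s$, the ball $\bar u(t)+M(t)sB$ contains a cell at $(t,x)$.

Example 4.1 satisfies H1, H2, HMF\* and HZ, so HF cannot be dropped.

## V. MAIN RESULTS

Define
$$\mathcal A(t,p)=\{a:(a,0)\in D(t,p,q,r)\text{ for some }(q,r)\in Q(t)\}.$$

**Theorem 5.1:** Let $\bar z$ be a minimizer of radius $\rho$ for $(P)$. Assume H1, H2, HMF\*, HZ and HF. Then there exist $p\in W^{1,1}$ and $\lambda\ge0$ such that

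1. $\lambda^2+|p(1)|^2=1$;
2. $-\dot p(t)\in\operatorname{co}\mathcal A(t,p(t))$ a.e.;
3. $(p(0),-p(1))\in\lambda\Lambda+K^\circ$;
4. for a.e. $t$ and every cell $S$ at $(t,\bar x(t))$,
$$\min_{u\in S}p(t)\cdot f(t,\bar x(t),u)\le p(t)\cdot\bar f(t).$$

Under HZ(a), conclusion 4 is the Weierstrass inequality for all $u\in Z(t,\bar x(t))$ with $g(t,\bar x(t),u)<0$, and hence for their limits.

Conclusion 2 takes the explicit form used in [3] under the following hypothesis.

**H3** $F$ is Carathéodory as in H1. For some $L_0\in L^1$ and a.e. $t$, we have $|f(t,z)-\bar f(t)|\le L_0(t)|z-\bar z(t)|$ on $T(t)$, and $f(t,\cdot)$ is either differentiable at $\bar z(t)$ or $L_0(t)$-Lipschitz near it. The map $(b,g)(t,\cdot)$ is differentiable at $\bar z(t)$, with essentially bounded derivative and a remainder $o(|z-\bar z(t)|)$ uniform in $t$.

**Corollary 5.2:** Let $\bar z$ be a minimizer of radius $\rho$. Assume H2, H3, HMF$_\delta$ for some $\delta>0$, and HZ, with $E$ bounded in case (b). Then there exist $p\in W^{1,1}$, $\lambda\ge0$ and $q,r\in L^1$ satisfying conclusions 1, 3 and 4 of Theorem 5.1 and, for some $L\in L^1$ and a.e. $t$,
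$$(-\dot p(t),0)\in\partial^\diamond_{x,u}H\big(t,\bar x(t),p(t),q(t),r(t),\bar u(t)\big),\tag{4}$$
$$r(t)\le0,\qquad r(t)\cdot\bar g(t)=0,\qquad |q(t)|+|r(t)|\le L(t)|p(t)|.\tag{5}$$
Wherever $f(t,\cdot)$ is differentiable at $\bar z(t)$, (4) reads $-\dot p=\nabla_xH$ and $\nabla_uH=0$.

**Corollary 5.3:** Assume the hypotheses of Corollary 5.2 except HZ.

- Its conclusions hold if $m_b=0$, if $n=1$, or if $m_b=1$ and $f$ is affine in $u$.
- They can fail for $m_b=1$ with polynomial $f$, and for every $m_b\ge2$ with linear $f$. This happens even when $b$ is Lipschitz, $l$ is linear and $C$ is a subspace.

The next result treats the data of [3], with an arbitrary closed endpoint set.

**Theorem 5.4:** Let $\bar z$ be a weak local minimizer. Assume H3 and HMF$_\delta$ for some $\delta>0$. Suppose that, on $T(t)$, $f(t,\cdot)$ is $L_0(t)$-Lipschitz and $(b,g)(t,\cdot)$ has a derivative with a modulus of continuity independent of $t$. Let $C$ be closed and $l$ Lipschitz near $\bar e$. Then there exist $p\in W^{1,1}$, $q,r\in L^1$ and $\lambda$ satisfying (5),
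$$(p(0),-p(1))\in\lambda\partial l(\bar e)+N_C(\bar e),$$
and one of the following:

- $\lambda=1$ and (4) holds;
- $\lambda=0$, $p\ne0$, and (4) holds with $\operatorname{co}\partial$ in place of $\partial^\diamond$.

Since $\partial^\diamond\subset\operatorname{co}\partial$, this contains the corrected theorem of [3].

**Example 5.5:** Minimize $x_2(1)$ subject to $\dot x=u\in\mathbb R^2$, $x(0)=0$, $x_1(1)=0$ and
$$u_2-x_1+\psi(t,z)=0,$$
where $\psi$ is any Carathéodory function with $|\psi|\le2|z|^2$. At the zero process, the conditions of Corollary 5.2 give $p_1=0$, $\dot p_1=q$ and $q=-p_2=\lambda$. All multipliers vanish. By Corollary 5.3, the zero process is not a weak local minimizer, whatever $\psi$ is.

The Lipschitz theory does not apply to general $\psi$. It applies to $\psi=2x_1^2\sin(1/x_1)$, but does not exclude the zero process. The limiting subdifferential of $b$ in $x_1$ is then $[-3,1]$, so $p=(0,-1)$ and $\lambda=q=1$ satisfy both its adjoint inclusion and its Weierstrass condition.

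**Example 5.6:** This example shows that HZ cannot be omitted. For $j\ge0$ let $s_j(t)=\operatorname{dist}(t,2^{-j}\mathbb Z)$. The derivatives $\dot s_j=\pm1$ are Rademacher functions, hence orthonormal in $L^2(0,1)$.

Define $W(t,2^{-j})=s_j(t)$ and interpolate linearly in the second variable. Set $W(t,y)=s_0(t)$ for $y\ge1$ and $W(t,y)=0$ for $y\le0$. Since $0\le s_j\le2^{-j-1}$, the function $W$ is $1$-Lipschitz in each variable. Also $W(0,y)=0$, and orthonormality gives
$$\int_0^1|\partial_tW(t,y)|^2dt\ge\tfrac12\qquad(y>0).\tag{6}$$

Minimize $x_4(0)$ subject to
$$\dot x_1=u,\qquad\dot x_2=u^2-\tfrac14x_4^4,\qquad\dot x_3=\dot x_4=0,$$
$$b:=u-\operatorname{proj}_{[-x_4^2,\,x_4^2]}\big(u+x_4^2W(t,x_3)-x_1\big)=0,$$
$$x_1(0)=x_2(0)=0,\qquad x_2(1)+x_3(1)=0.$$
The function $b$ is locally Lipschitz and $|b-u|\le x_4^2$. So H2, H3 and HMF$_\delta$ hold at the zero process, with $K=C$ and $h=0$.

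Take any process and put $y(t)=x_4^2W(t,x_3)$. The equation $b=0$ implies $(y-x_1)(u'-u)\le0$ for all $|u'|\le x_4^2$. Choosing $u'=\dot y$ shows that $(y-x_1)^2$ is nonincreasing. Hence $x_1=y$ and $u=\dot y$.

If $x_3>0$, then (6) gives $x_2(1)+x_3>0$. If $x_3\le0$, then $x_2(1)+x_3=x_3-x_4^4/4$. Thus the zero process is the only process, and it is optimal.

Inclusion (4) makes $p$ constant. Transversality gives
$$p_1(1)=p_4(1)=p_3(0)=0,\qquad p_2(1)=p_3(1),\qquad p_4(0)=\lambda.$$
Hence $(\lambda,p)=0$. Note that for $x_1=x_3=0$ the zero set of $b$ is an interval, which $f$ maps to a parabolic arc.

To obtain linear dynamics with $m_b=2$, write $\dot x_2=u_2$ and add the constraint $u_2-u^2+x_4^4/4=0$. For larger $m_b$, add controls constrained to vanish.

## VI. PROOFS

By translation we assume $\bar z=0$, $\bar f=0$ and $l(0)=0$. Null sets of times are discarded without comment.

### A. Proof of Theorem 5.1

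We construct a state and a costate together, as a fixed point. This gives either a process of lower cost or approximate multipliers.

Several ingredients have precedents. Degree theory was applied to implicit differential equations with zero-dimensional solution sets in [17]. Olech [18] combined convex and nonconvex velocity sets in an existence theorem. Tuan [19] used continuous selections to derive necessary conditions for differential inclusions. Step 2 proves a value function estimate of Gauvin–Tolle type [20] by a fixed point argument in the spirit of [1] and [13].

**Step 1: Cells and selections.**

Enumerate a countable family of *basic sets* $S_i(t)$ as follows.

- Under HZ(a), take the closed balls with rational centre and radius. Write $i'\prec i$ for inclusion.
- Under HZ(b), take the sets $u'+E(t)\overline\Omega$ with $u'$ rational and $\Omega$ a finite union of bounded rational open boxes. Write $i'\prec i$ if the two sets have the same $u'$ and $\Omega'\subset\Omega$.

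Fix measurable points $u^i(t)\in S_i(t)$. For $\eta>0$, call $S_i(t)$ *$\eta$-fine at* $(t,x)$ if
$$\operatorname{co}f(t,x,S_i(t))\subset V_\eta(t,x):=\{f(t,x,u):|u|<\rho,\ |b(t,x,u)|<\eta,\ g(t,x,u)<0\}+\eta\operatorname{int}B.$$

**Lemma 6.1:**

1. The conditions "$S_i(t)$ is a cell at $(t,x)$" and "$S_i(t)$ is an $\eta$-fine cell at $(t,x)$" are jointly measurable and open in $x$.
2. Every neighbourhood of a cell contains a basic cell.
3. If $S_i(t)$ is a cell at $(t,x)$, then for each $\eta>0$ some $S_{i'}(t)$ with $i'\prec i$ is an $\eta$-fine cell there.

*Proof.* 1. The requirement $g<0$ on $S_i(t)$ is a strict inequality for a Carathéodory maximum.

Under (a), an open ball meets $Z(t,x)$ exactly when $\min|b|=0$ on one of its rational closed subballs. This is a measurable condition, and it is open by HZ(a). Under (b), the maps with no boundary zero and nonzero degree form an open subset of the separable space $C(\overline\Omega;\mathbb R^{m_b})$, which gives both properties.

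By compactness, fineness means that there is a finite set $U$ of rational controls, each satisfying the strict inequalities in $V_\eta$, with
$$\max_{y\in\operatorname{co}f(t,x,S_i(t))}\ \min_{u\in U}|y-f(t,x,u)|<\eta.$$
This is a countable union of measurable conditions that are open in $x$.

2. This is clear under (a). Under (b), replace $\Omega$ by a finite union of rational boxes in $\Omega$ that covers the zeros, and then move $u'$ slightly. The degree is unchanged.

3. Under (a), take a small rational ball around a zero. Under (b), let $N$ be the compact set of zeros in $\Omega$, and let $N'$ be a component of $N$. Since $\partial\Omega$ contains no zero, $u'+EN'$ is a compact component of the slice. So $f(t,x,u'+EN')$ is a compact convex subset of the open set $V_\eta$. Hence $N'$ has an open neighbourhood $O\subset\Omega$ with $\operatorname{co}f(t,x,u'+E\overline O)\subset V_\eta$.

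In a compact metric space, a component is the intersection of its open-and-closed neighbourhoods. Therefore $N$ splits into finitely many disjoint compact pieces, each inside one such $O$. Surround the pieces by finite unions of rational boxes with disjoint closures, inside the respective sets $O$. By additivity, one of these unions has nonzero degree. ∎

**Lemma 6.2:** Let $\mathcal K$ be a compact metric space and $I$ a countable set. Suppose that, for each $\zeta\in\mathcal K$, the measurable sets $A_i(\zeta)$, $i\in I$, cover almost all of $[0,1]$. Suppose also that $\operatorname{meas}(A_i(\zeta)\setminus A_i(\zeta'))\to0$ as $\zeta'\to\zeta$. Then there are measurable maps $\iota(\zeta):[0,1]\to I$ such that $t\in A_{\iota(\zeta)(t)}(\zeta)$ a.e. and
$$\operatorname{meas}\{\iota(\zeta')\ne\iota(\zeta)\}\to0\quad\text{as }\zeta'\to\zeta.$$

*Proof.* Identify $I$ with unit coordinate vectors in $\ell^2$. The maps admissible for $\zeta$ form a nonempty, closed, decomposable subset of $L^1([0,1];\ell^2)$. Such a map $\iota$ is also admissible for $\zeta'$ outside $\bigcup_i(\{\iota=i\}\setminus A_i(\zeta'))$, and the measure of this set tends to zero. This proves lower semicontinuity, so Proposition 2.2 applies. ∎

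**Step 2: A pointwise estimate.**

Define
$$\gamma(t,p,a)=\inf\{|p-p'|+|a-a'|+|c|:(a',c)\in D(t,p',q,r),\ (q,r)\in Q(t)\}.$$
This function is measurable in $t$, by the projection theorem, and $1$-Lipschitz in each of $p$ and $a$. It satisfies $0\le\gamma\le|p|+|a|$. By (3) and closedness of the graph of $D(t,\cdot)$, it vanishes exactly when $a$ belongs to the compact set $\mathcal A(t,p)$.

Define the Carathéodory function
$$m(t,\xi,p)=\min_{|a|\le L(t)|p|}\{a\cdot\xi+\gamma(t,p,a)\}\le|p|.$$

Suppose $\varepsilon(|\xi|+1)\le s_0$. Call a cell $S$ at $(t,\varepsilon\xi)$ *small* if $\max_S|u|<\varepsilon M(t)(|\xi|+3)$. Small basic cells exist by HF and Lemma 6.1. On a small cell, (2) gives
$$|f(t,\varepsilon\xi,u)|\le\varepsilon L(t)(2|\xi|+3).\tag{7}$$
Let $m_\varepsilon(t,\xi,p)$ be the supremum of $\varepsilon^{-1}\min_{u\in S}p\cdot f(t,\varepsilon\xi,u)$ over the small basic cells $S$.

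**Lemma 6.3:** If $\varepsilon_j\downarrow0$, $\xi_j\to\xi$ and $p_j\to p$, then $\liminf_j m_{\varepsilon_j}(t,\xi_j,p_j)\ge m(t,\xi,p)$.

*Proof.* We suppress $t$. Fix $\alpha<m(\xi,p)$ and put $R=M(|\xi|+2)$. For $\mu=(\sigma,q,r)$ in the cone $\mathcal P=[0,\infty)\times Q$, set
$$\Psi(\mu,v)=\min_{(a,c)\in D(\sigma p,q,r)}(a\cdot\xi+c\cdot v)-\sigma\alpha.$$
This function is jointly lower semicontinuous and concave in $v$. By the minimax theorem,
$$\max_{|v|\le R}\Psi(\mu,v)=\min_{(a,c)\in D(\sigma p,q,r)}(a\cdot\xi+R|c|)-\sigma\alpha.\tag{8}$$

We claim that (8) is positive for $\mu\ne0$. If $\sigma=0$, then (3) gives $c\ne0$ and $|a|\le M|c|$, which proves the claim. Otherwise we may take $\sigma=1$. Let $a'$ be the projection of $a$ on $L|p|B$. By (3), $|a-a'|\le M|c|$, and so $\gamma(p,a')\le2M|c|$. Therefore
$$a\cdot\xi+R|c|\ge a'\cdot\xi+\gamma(p,a')\ge m(\xi,p)>\alpha.$$

A partition of unity and concavity now give a continuous map $v(\mu)\in RB$ with $\Psi(\mu,v(\mu))>0$ on the unit sphere of $\mathcal P$. By compactness, there is $\vartheta>0$ such that on this sphere
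$$\Psi(\mu,v(\mu))>\vartheta\Big(\sigma+\sum_i|r_i|\Big).\tag{9}$$
Extend $v$ to $\mathcal P\cap B$ by positive homogeneity. Let $g_I$ collect the active components of $g$, and identify $r$ with its active components. Put
$$G_j(\mu)=\varepsilon_j^{-1}(p_j\cdot f,\ b,\ g_I)\big(\varepsilon_j\xi_j,\varepsilon_jv(\mu)\big)-(\alpha+\vartheta,\ 0,\ -\vartheta\mathbf 1).$$

If unit vectors $\mu_j\in\mathcal P$ converge to $\mu$ along a subsequence, then calmness, (1) and (9) give $\liminf\mu_j\cdot G_j(\mu_j)>0$ along it. Hence, for large $j$, we have $\mu\cdot G_j(\mu)>0$ on the whole unit sphere of $\mathcal P$.

By Brouwer's theorem, the map $\mu\mapsto\operatorname{proj}_{\mathcal P\cap B}(\mu-G_j(\mu))$ has a fixed point $\mu_j^*$. Thus
$$(\mu-\mu_j^*)\cdot G_j(\mu_j^*)\ge0\qquad(\mu\in\mathcal P\cap B).$$
Taking $\mu=0$ shows that $|\mu_j^*|<1$. It follows that $\mu\cdot G_j(\mu_j^*)\ge0$ for all $\mu\in\mathcal P$. With $u_j=\varepsilon_jv(\mu_j^*)$, this says that at $(\varepsilon_j\xi_j,u_j)$
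$$p_j\cdot f\ge\varepsilon_j(\alpha+\vartheta),\qquad b=0,\qquad g_I\le-\varepsilon_j\vartheta\mathbf 1.$$
The inactive constraints remain strict by continuity.

Under HZ(a), take a sufficiently small ball around $u_j$. Under HZ(b), differentiability gives
$$b(\varepsilon_j\xi_j,u_j+Ew)=w+o(\varepsilon_j)\quad\text{uniformly for }|w|\le\varepsilon_j.$$
This map therefore has degree one on a ball of some radius $s_j=o(\varepsilon_j)$. On $u_j+s_jEB$, the functions $f$ and $g$ vary by $o(\varepsilon_j)$.

In both cases we obtain, for large $j$, a small cell on which $p_j\cdot f>\varepsilon_j\alpha$. Part 2 of Lemma 6.1 gives a basic cell with the same properties. ∎

For the Weierstrass condition, let $\omega(t,x,p)$ be the supremum of $\min_{u\in S}p\cdot f(t,x,u)$ over all basic cells $S$ at $(t,x)$, for $|x|\le s_0$. This function is jointly measurable and lower semicontinuous in $(x,p)$. By (2), it is $2\rho L(t)$-Lipschitz in $p$. By HF, $\omega_0(t,p):=\omega(t,0,p)\ge0$.

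**Step 3: The space of unknowns.**

Set
$$Y(t)=2\exp\Big(\int_t^1L\Big)-1,\qquad e_*=2Y(0)+\max_{\ell\in\Lambda}|\ell|,$$
and define $X$ by $X(0)=e_*+2$ and $\dot X=L(2X+3+2\rho)$. Let $\varepsilon<1$ run through a sequence tending to zero, with $\varepsilon(X(1)+1)\le s_0$. Put
$$\Delta_\varepsilon(t)=\varepsilon+\sup_{|\xi|\le X(1),\,|p|\le Y(0)}\max\big\{0,\ (m-m_\varepsilon)(t,\xi,p),\ \omega_0(t,p)-\omega(t,\varepsilon\xi,p)\big\}.$$
This function is measurable by the projection theorem, and it is bounded by a fixed multiple of $L$. It tends to zero pointwise, by Lemma 6.3, the semicontinuity of $\omega$, and compactness. Hence
$$\|\Delta_\varepsilon\|_1\to0.\tag{10}$$

By H2, for small $\varepsilon$ there are numbers $\beta=\beta_\varepsilon\in(0,1]$, tending to zero, such that
$$|\varphi(\varepsilon e)-\varepsilon e|\le\varepsilon\beta,\qquad l(\varphi(\varepsilon e))<\varepsilon(\sigma_\Lambda(e)+\beta)\qquad(e\in K\cap e_*B).\tag{11}$$

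Fix such an $\varepsilon$. Let $\mathcal M=\{(\lambda,y)\in\mathbb R\times\mathbb R^n:\lambda\ge0,\ \lambda^2+|y|^2\le1\}$. Let $\mathcal K$ consist of the triples $\zeta=(\xi,p,\nu)$, where $\nu=(\lambda,y)\in\mathcal M$ and $\xi,p$ are absolutely continuous with
$$|\xi|\le X,\qquad|\dot\xi|\le2\rho L/\varepsilon,\qquad|p|\le Y,\qquad|\dot p|\le L(Y+1).$$
The set $\mathcal K$ is convex, and it is compact for uniform convergence.

For $\zeta\in\mathcal K$, put
$$P=(p(0),-p(1)),\qquad e=P-\operatorname{proj}_{\lambda\Lambda+K^\circ}P.$$
The vector $e$ depends continuously on $\zeta$. The variational inequality for the projection gives
$$e\in K\cap e_*B,\qquad P\cdot e-\lambda\sigma_\Lambda(e)=|e|^2.\tag{12}$$

Finally, for an integer $N$, let $A$ be the set of times at which the fractional part of $Nt$ is less than $\varepsilon$. It has measure $\varepsilon$. Choose $N$ so large that
$$\Big|\int_0^t(\varepsilon^{-1}\chi_A-1)\psi\Big|\le\varepsilon\qquad(0\le t\le1)\tag{13}$$
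for $\psi=2\rho L$, for $\psi=\Delta_\varepsilon$, and for all $\psi=\omega_0(\cdot,p(\cdot))$ arising from $\mathcal K$. This is possible because these functions form a compact subset of $L^1$.

**Step 4: Nested selections and fixed points.**

Given $\zeta$, call $(i,a)\in\mathbb N\times\mathbb Q^n$ *admissible at* $t$ if $S_i(t)$ is a cell at $(t,\varepsilon\xi(t))$ and the following holds.

- If $t\notin A$, the cell is small, $|a|<L(|p|+1)$, and
$$\varepsilon^{-1}\min_{u\in S_i(t)}p\cdot f(t,\varepsilon\xi,u)>a\cdot\xi+\gamma(t,p,a)-\Delta_\varepsilon.\tag{14}$$
- If $t\in A$, then $a=0$ and
$$\min_{u\in S_i(t)}p\cdot f(t,\varepsilon\xi,u)>\omega_0(t,p)-\Delta_\varepsilon.\tag{15}$$

Admissible pairs exist by the definition of $\Delta_\varepsilon$. Admissibility is measurable in $t$ and open in $\zeta$. Lemma 6.2 therefore gives a selection $(\iota_0(\zeta),a(\zeta))$.

Applying Lemmas 6.1 and 6.2 repeatedly, we obtain selections $\iota_j(\zeta)$, $j\ge1$, with the same continuity property. They satisfy $\iota_j(\zeta)(t)\prec\iota_{j-1}(\zeta)(t)$, and $\iota_j(\zeta)(t)$ indexes a $(1/j)$-fine cell at $(t,\varepsilon\xi(t))$.

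Put $u_j(\zeta)(t)=u^{\iota_j(\zeta)(t)}(t)$. This control lies in the cell chosen by $\iota_0$, although it need not satisfy $b=0$. By domination, $a(\zeta)$ and $f(\cdot,\varepsilon\xi,u_j(\zeta))$ are continuous from $\mathcal K$ to $L^1$.

Write $\varphi=(\varphi_0,\varphi_1)$. For each $j$, define a continuous map $\zeta\mapsto(\xi^+,p^+,\nu^+)$ by
$$\xi^+(t)=\varepsilon^{-1}\varphi_0(\varepsilon e)+\varepsilon^{-1}\int_0^tf(s,\varepsilon\xi,u_j(\zeta))\,ds,\qquad p^+(t)=y+\int_t^1a(\zeta)\,ds,$$
$$\nu^+=\operatorname{proj}_{\mathcal M}(\nu-G),\qquad G=\big(-\sigma_\Lambda(e)-\beta,\ \xi(1)-\varepsilon^{-1}\varphi_1(\varepsilon e)\big).$$

This map sends $\mathcal K$ into itself. The derivative bounds follow from $|f|\le2\rho L$ and $|a|\le L(Y+1)$. Next, $|p^+(t)|\le1+\int_t^1L(Y+1)=Y(t)$. Finally, using (7) off $A$, together with (11) and (13),
$$|\xi^+(t)|\le e_*+2+\int_0^tL(2X+3+2\rho)=X(t).$$

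Schauder's theorem gives a fixed point $\zeta_j=(\xi_j,p_j,\nu_j)$. It satisfies
$$(\nu-\nu_j)\cdot G(\zeta_j)\ge0\qquad(\nu\in\mathcal M).\tag{16}$$

**Step 5: Optimality forces $|\nu_j|=1$ for some $j$.**

Suppose that $|\nu_j|<1$ for all $j$, and put $x_j=\varepsilon\xi_j$. Then (16) gives
$$\sigma_\Lambda(e(\zeta_j))\le-\beta,\qquad(x_j(0),x_j(1))=\varphi(\varepsilon e(\zeta_j)).$$
Along a subsequence, $\zeta_j\to\zeta$ and $\dot x_j\to\dot x$ weakly in $L^1$, where $x=\varepsilon\xi$. Both displayed relations pass to the limit. By (11), the endpoints of $x$ lie in $C$ and have negative cost.

Fix $i\ge1$, and let $\Gamma_i(t)$ be the convex hull of the image under $f(t,x(t),\cdot)$ of the cell indexed by $\iota_i(\zeta)(t)$. For $j\ge i$, the control $u_j(\zeta_j)$ lies in the cell indexed by $\iota_i(\zeta_j)$. That index equals $\iota_i(\zeta)$ outside a set whose measure tends to zero. Hence $\operatorname{dist}(\dot x_j,\Gamma_i)\to0$ in $L^1$. Mazur's lemma gives
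$$\dot x(t)\in\Gamma_i(t)\subset V_{1/i}(t,x(t))\quad\text{a.e.}$$

Now let $i\to\infty$. By compactness, for a.e. $t$ there is $u\in\rho B$ with
$$\dot x(t)=f(t,x(t),u),\qquad b(t,x(t),u)=0,\qquad g(t,x(t),u)\le0.$$
A measurable selection yields a process in the tube with negative cost. This contradicts optimality.

**Step 6: Passage to the limit.**

Choose a fixed point with $|\nu_j|=1$ and drop the index $j$. Then $\dot p=-a$ and $\lambda^2+|p(1)|^2=1$. By (14) and (15),
$$\frac{d}{dt}(p\cdot\xi)\ge\begin{cases}\gamma(t,p,a)-\Delta_\varepsilon,&t\notin A,\\ \varepsilon^{-1}(\omega_0(t,p)-\Delta_\varepsilon),&t\in A.\end{cases}$$
On $A$ we have $\gamma(t,p,0)\le Y(0)$. Integrating, and using (10) and (13), we get
$$p(1)\cdot\xi(1)-p(0)\cdot\xi(0)\ge\int_0^1\big[\gamma(t,p,a)+\omega_0(t,p)\big]dt-o(1)$$
as $\varepsilon\to0$. On the other hand, (16) with $\nu=0$ and (11) give
$$p(1)\cdot\xi(1)-p(0)\cdot\xi(0)\le-P\cdot e+\lambda\sigma_\Lambda(e)+o(1).$$
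Combining these with (12), and showing the dependence on $\varepsilon$,
$$\int_0^1\big[\gamma(t,p_\varepsilon,-\dot p_\varepsilon)+\omega_0(t,p_\varepsilon)\big]dt+\operatorname{dist}^2\big(P_\varepsilon,\lambda_\varepsilon\Lambda+K^\circ\big)\to0.\tag{17}$$

The bounds on $p_\varepsilon$ and $\dot p_\varepsilon$ do not depend on $\varepsilon$. So along a subsequence, $\lambda_\varepsilon\to\lambda$, $p_\varepsilon\to p$ uniformly, $\dot p_\varepsilon\to\dot p$ weakly in $L^1$, and the nonnegative integrands in (17) tend to zero a.e.

Conclusions 1 and 3 follow at once. We also get $\omega_0(t,p(t))=0$ a.e., which gives conclusion 4 by part 2 of Lemma 6.1. For a.e. $t$, the sequence $-\dot p_\varepsilon(t)$ is bounded and all its cluster points lie in $\mathcal A(t,p(t))$. Mazur's lemma gives conclusion 2. ∎

### B. Proofs of the corollaries

For Corollary 5.2, take
$$D(t,p,q,r)=\partial^\diamond_{x,u}H=\partial^\diamond(p\cdot f)(t,0)+\nabla\bar b^Tq+\nabla\bar g^Tr.$$
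Its graph is measurable, because the formula for $\psi^\diamond$ can be evaluated with rational $y$ and $\tau$. Thus H1 holds.

Let $(a,c)\in D(t,p,q,r)$ with $(q,r)\in Q(t)$. Then
$$|\nabla_u\bar b^Tq+\nabla_u\bar g^Tr|\le|c|+L_0|p|.$$
Taking the scalar product with $h$ gives $\kappa\sum|r_i|\le|c|+L_0|p|$. The determinant bound then controls $q$. Hence, for a constant $C_1$,
$$|a|+|q|+|r|\le C_1(|c|+L_0|p|).\tag{18}$$

To check HF, let $E$ be the given right inverse of $\nabla_u\bar b$ under HZ(b), and its pseudoinverse under HZ(a). For $|x|\le s$, put $u'=Nsh-E\nabla_x\bar b\,x$, where $N$ is a constant. Uniformly in $t$ and in $|w|\le s$,
$$b(t,x,u'+Ew)=w+o(s),$$
$$g_i(t,x,u'+Ew)\le(C_2-N\kappa)s+o(s)\quad\text{if }\bar g_i\ge-\delta,$$
where $C_2$ does not depend on $N$. The other components of $g$ are at most $-\delta+O(s)$.

Fix $N>C_2/\kappa$ and take $s_0$ small. Under (b), the set $u'+sEB$ is a cell. Under (a), it contains a zero of $b$, and a small ball around that zero is a cell. So HF and HMF\* hold with a large constant $M$ and with $L$ a multiple of $1+L_0$.

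Apply Theorem 5.1. The set $\mathcal A(t,p)$ is convex, because $(q,r)$ enters $D$ linearly. A measurable selection gives $(q(t),r(t))\in Q(t)$ satisfying (4), and (18) gives (5). This proves Corollary 5.2.

For Corollary 5.3, HZ(a) holds if $m_b=0$. In the other two cases, take $E$ to be the pseudoinverse. If $n=1$, the image of a component is connected in $\mathbb R$, hence convex. If $m_b=1$, compact components are segments, so their affine images are convex. The failures are given by Example 5.6. ∎

### C. Proof of Theorem 5.4

We apply Corollary 5.2 to penalized problems with free endpoints, obtained from Ekeland's principle.

**Step 1: Localization.**

Let $\theta$ be the modulus of continuity of $\nabla(b,g)$. Choose $\rho_1<\rho/2$ and $\rho_2\le\rho_1/4$ so that $\rho_1$ and $\varsigma=\theta(2\rho_1)+\rho_2/\rho_1$ are small. Add the constraint
$$g_0(u)=\frac{|u|^2-\rho_1^2}{2\rho_1}\le0.$$

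Let $z=(x,u)$ satisfy the enlarged mixed constraints, with $|x|\le\rho_2$. If $i\ge1$ and $g_i(t,z)\ge-\rho_2$, then $\bar g_i(t)\ge-\delta$. Taylor expansion from $z$ to $0$ gives, for these $i$,
$$\nabla_ub(t,z)u/\rho_1=O(\varsigma),\qquad-\nabla_ug_i(t,z)\cdot u/\rho_1\le O(\varsigma).$$
Hence $h'=h/4-u/\rho_1$ satisfies
$$\nabla_ub(t,z)h'=O(\varsigma),\qquad\nabla_ug_i(t,z)\cdot h'\le-\kappa/4+O(\varsigma).$$
Also $\nabla g_0\cdot h'\le-1/4$ whenever $g_0\ge-\rho_2$. Project $h'/2$ on the kernel of $\nabla_ub(t,z)$. The result shows that the enlarged system satisfies HMF$_{\rho_2}$ at all such $z$, with uniform constants.

Let $\mathcal X$ consist of the triples $(x,u,y)$ such that $x\in W^{1,1}$, $\|x\|_\infty\le\rho_2$, $u$ is measurable, the enlarged mixed constraints hold, and $y\in C\cap\rho_2B$. This space is complete for the metric $d$ induced by
$$|x(0)|+\|\dot x\|_1+\|u\|_1+|y|.$$
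Let $f_s$ be the standard mollification of $f$ in $z$ at scale $s$, with $f_0=f$. Define
$$J_{\lambda,s}=\lambda l(y)+\Big(|(x(0),x(1))-y|^2+\|\dot x-f_s(\cdot,x,u)\|_1^2+s^2\Big)^{1/2}.$$
This functional is continuous, and $|J_{\lambda,s}-J_{\lambda,0}|\le(1+\|L_0\|_1)s$.

**Step 2: Gradients of the mollification.**

For fixed $t$ and $R$, we claim that
$$\epsilon(t,R,s):=\sup_{|p|\le1,\,|z|\le Rs}\operatorname{dist}\big(\nabla(p\cdot f_s)(t,z),\ \partial^\diamond(p\cdot f)(t,0)\big)\to0\quad(s\downarrow0).$$
Along a subsequence, the maps $z\mapsto f(t,sz)/s$ converge locally uniformly to a map $f^\infty$ with
$$p\cdot\big(f^\infty(z+v)-f^\infty(z)\big)\le(p\cdot f)^\diamond(t,0;v).$$
The mollification of $f^\infty$ at scale one obeys the same inequality, so the gradients of its product with $p$ lie in $\partial^\diamond(p\cdot f)(t,0)$. Its derivative is the locally uniform limit of $(\nabla f_s)(t,sz)$. This proves the claim. Note also that $\epsilon\le2L_0$.

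**Step 3: Ekeland's principle.**

*Case A: for some $\lambda>0$, $J_{\lambda,0}\ge0$ on a closed ball about $0$ in $\mathcal X$.* Put $\lambda_j=\lambda$ and $\eta_j=1/j$. Choose $0<s_j\le j^{-2}$ with $\|\epsilon(\cdot,j^3,s_j)\|_1\le j^{-2}$. Ekeland's principle for $J_{\lambda,s_j}$ on that ball, with slope $\eta_j$, gives a point $\zeta_j=(z_j,y_j)$ with $d(\zeta_j,0)=O(js_j)$. The set where $|z_j(t)|>j^3s_j$ has measure $O(j^{-2})$. By the Borel–Cantelli lemma, for a.e. $t$,
$$\sup_{|p|\le1}\operatorname{dist}\big(\nabla(p\cdot f_{s_j})(t,z_j(t)),\ \partial^\diamond(p\cdot f)(t,0)\big)\to0.\tag{19}$$

*Case B: there is no such $\lambda$.* Put $\lambda_j=1/j$, $s_j=0$ and $\eta_j=j^{-1/2}$. There are points within $1/j$ of $0$ at which $J_{\lambda_j,0}<0$, and $\inf J_{\lambda_j,0}\ge-O(1/j)$. Ekeland's principle gives $\zeta_j\to0$ with $J_{\lambda_j,0}(\zeta_j)<0$.

In both cases, for large $j$, the point $\zeta_j$ locally minimizes $J_{\lambda_j,s_j}+\eta_jd(\cdot,\zeta_j)$. The value $R_j$ of the square root at $\zeta_j$ is positive. In Case B this follows from the optimality of $\bar z$.

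**Step 4: Multipliers and limits.**

Put
$$w_j=\dot x_j-f_{s_j}(\cdot,z_j),\qquad \nu_j=\frac{(x_j(0),x_j(1))-y_j}{R_j},\qquad\tau_j=\frac{\|w_j\|_1}{R_j}.$$
Varying $y$ alone gives
$$\nu_j\in\lambda_j\partial l(y_j)+N_C(y_j)+\eta_jB.\tag{20}$$

Varying $(x,u)$ gives a free endpoint problem with controls $(u,w)$ and dynamics $\dot x=f_{s_j}+w$. Two further states integrate $|w|$ and $|f_{s_j}+w-\dot x_j|+|u-u_j|$. By Step 1, Corollary 5.2 applies, with HZ(a). Its cost multiplier is nonzero, because the endpoints are free.

Normalize that multiplier to one, and use $\partial^\diamond\subset\operatorname{co}\partial$ and the sum rule. With $g$ now including $g_0$, we obtain complementary multipliers $q_j$ and $r_j\le0$ such that
$$(-\dot p_j,0)\in\operatorname{co}\partial(p_j\cdot f_{s_j})(t,z_j)+\nabla b(t,z_j)^Tq_j+\nabla g(t,z_j)^Tr_j+\eta_j(L_0+1)B,\tag{21}$$
$$p_j(t)\in\tau_j\,\partial|\cdot|(w_j(t))+\eta_jB,\qquad(p_j(0),-p_j(1))\in\nu_j+\eta_jB.\tag{22}$$

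Thus $|p_j|\le2$. As in (18), the functions $\dot p_j$, $q_j$ and $r_j$ are bounded by a fixed multiple of $1+L_0$. Along a subsequence, $z_j\to0$ a.e., $p_j\to p$ uniformly, and $(\dot p_j,q_j,r_j)$ converges weakly in $L^1$. For a.e. $t$, the multipliers of the constraints inactive at $\bar z(t)$, including $g_0$, eventually vanish.

Relations (20) and (22) give the transversality condition. Mazur's lemma applied to (21) gives the adjoint inclusion. In Case A it holds with $\partial^\diamond$, by (19). In Case B it holds with $\operatorname{co}\partial$, by upper semicontinuity. The argument for (18) gives (5).

In Case A, divide all multipliers by $\lambda$. In Case B, we have $\lambda=0$ and $|\nu_j|^2+\tau_j^2=1$, while (22) gives
$$|\nu_j|\le2\|p_j\|_\infty+\eta_j,\qquad\tau_j\le\|p_j\|_\infty+\eta_j.$$
Hence $p\ne0$. ∎
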